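# Low-Rank Particle Filters for Data Assimilation: Polynomial Cost for Small Noise and Few Unobserved Unstable Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a low-rank particle filter that approximates the exact nonlinear filter in total variation, at a cost polynomial in the state dimension $d$. The model is time-discrete, with smooth dynamics, additive isotropic Gaussian noise of size $\sigma$, and linear Gaussian observations. We assume that at most $k$ directions are neither damped nor observed, and that the exact filter stays near a moving $k$-dimensional disc of fixed radius. The distance to this disc and the noise must be small compared with the length scale of the nonlinearity. The noise is measured by $\sigma\sqrt d$ in general and by $\sigma\sqrt{\log d}$ for local interactions, plus a term $\sigma\sqrt{\log(N/\varepsilon)}$ for $N$ steps and accuracy $\varepsilon$.

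Under these conditions, $(N/\varepsilon)^{O(1)}(d/\sigma)^{O(k)}$ particles give expected error $O(\varepsilon)$, however numerous or precise the observations are. Each particle samples $k$ coordinates per step, in a subspace that depends on the observation operator, and carries a log-concave law for the rest. A query lower bound shows that no algorithm can avoid an exponent linear in $k$.

## 1 Introduction

Data assimilation seeks the law of the state of a dynamical system given noisy observations. For nonlinear systems of high dimension, the two standard approaches have opposite defects. Ensemble Kalman methods are affordable, but in general they do not converge to this law. Particle filters converge, but their weights collapse unless the ensemble is exponentially large in an effective dimension, even for linear models and optimal proposals [2, 3].

Reduced-order filters rest on the premise that the filtering distribution is close to a low-dimensional subspace. Dynamical low-rank approximation (DLRA) [4] lets this subspace move, and leads to reduced Kalman–Bucy filters [5, 6]. Kazashi, Marzouk, Nobile and Zoccolan [1] extend the idea to a DLRA particle filter. They attach to each particle a Gaussian law in the complementary directions, and find that the subspace then responds to the observation operator. Their evidence for its accuracy is numerical, and they identify particle degeneracy as the main obstacle. This leaves open whether low-rank structure makes the exact nonlinear filter computable in high dimension.

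Earlier work does not settle this question. The analysis of small ensembles in [7] concerns linear dynamics. Blended, projected and Gaussian-sum filters [8, 9, 10] are related in design, and experiments suggest that the unstable–neutral dimension governs the number of particles [11]. The guarantees for local and space–time particle filters [12, 13] need weak interactions or a special spatial structure. For deterministic chaotic dynamics on a fixed interval, [14] proves that the filter is nearly Gaussian when the data determine the whole state accurately.

*The purpose of this paper is to prove that, for small noise, the exponential cost of nonlinear filtering can be confined to the directions that are both unstable and unobserved, provided the exact filter is nearly low-dimensional.* The filter may be multimodal, and the number of unstable directions may be proportional to $d$. We assume neither mixing of the signal nor stability of the exact filter. We know of no earlier polynomial bound for the full filtering law in this setting.

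First, in Section 3, we modify the complemented particle filter of [1]. The subspace is selected by dynamical growth, penalized by observation. The complement is kept as a conditional law, which we prove to be log-concave. This is a form of Rao–Blackwellization [15]. Conditioning on a few auxiliary Gaussian variables to make a measure tractable is the Hubbard–Stratonovich device. It is used for low-rank Ising models in [16], the closest static analogue of our result.

Next, in Section 4, we prove convergence and bound the cost. The difficulty is that $N$ steps create $kN$ auxiliary variables. We show that only $O(k\log(d/\sigma))$ bits of them matter for the present state, by a covering argument modelled on dimension estimates for attractors [17].

Finally, Section 5 gives the lower bound and Section 6 verifies the assumptions for two classes of models. Most proofs are collected in the appendices.

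## 2 Setting

We consider the state and observation processes

$$
X_0=\xi+\sigma W_0,\qquad X_{n+1}=F_n(X_n)+\sigma W_{n+1},\qquad Z_n=H_nX_n+R_n^{1/2}B_n. \tag{1}
$$

Here $X_n\in\mathbb R^d$, $Z_n\in\mathbb R^h$, $\sigma>0$ and $R_n\succ0$. The vectors $W_n,B_n$ are standard Gaussian, independent of each other and of $\xi$. The Euler–Maruyama scheme for an SDE with drift $A$ and noise covariance $qI$ corresponds to $F_n(x)=x+A(t_n,x)\Delta t$ and $\sigma^2=q\Delta t$. Any positive definite noise covariance reduces to (1) by a linear change of variables.

The goal is to approximate $\pi_n=\operatorname{Law}(X_n\mid Z_{0:n})$ for $0\le n\le N$, where $N\geq1$.

### 2.1 Notation

We write $\pi_n^-$ for the density of $X_n$ given $Z_{<n}=Z_{0:n-1}$, and $g_n(x)$ for the density of $\mathcal N(H_nx,R_n)$ at $Z_n$. The standard Gaussian density is $\varphi$. Total variation is half the $L^1$ distance.

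The Euclidean and spectral norms are denoted by $|\cdot|$. We fix a second norm $\|\cdot\|$ on $\mathbb R^d$, with a width $w$, in one of two ways:

$$
\|\cdot\|=|\cdot|,\quad w=\sqrt d,\qquad\text{or}\qquad \|\cdot\|=\|\cdot\|_\infty,\quad w=\sqrt{\log 2d}.
$$

We also fix a rank $1\le k\le d$ and a radius $r>0$, and set $\mathcal B(z)=\{x:\|x-z\|\le r\}$. A *$k$-disc* is the intersection of a $\|\cdot\|$-ball with a $k$-dimensional affine subspace through its centre.

### 2.2 Assumptions

**Assumption 1 (Smoothness).** The maps $F_n$ are $C^2$. There are $L\ge1$ and $\kappa>0$ such that, at every point and for all $u,v$,

$$
|DF_nv|\le L|v|,\qquad \|DF_nv\|\le L\|v\|,
$$
$$
|D^2F_n[u,v]|\le\kappa\|u\||v|,\qquad |\langle u,D^2F_n[v,v]\rangle|\le\kappa\|u\||v|^2 .
$$

Thus $1/\kappa$ is the length scale of the nonlinearity.

Let $\Phi_n^i(z)$ be the Jacobian of $F_{n+i-1}\circ\dots\circ F_n$ at $z$, with $\Phi_n^0=I$. For an integer $p\ge1$, define

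$$
S_n=\sigma^2H_n^\top(R_n+\sigma^2H_nH_n^\top)^{-1}H_n,\qquad
\Xi_n=(\Phi_n^p)^\top\Phi_n^p-L^2\sum_{i=0}^{p-1}(\Phi_n^i)^\top S_{n+i}\Phi_n^i . \tag{2}
$$

Note that $0\preceq S_n\preceq I$ and $S_n\preceq\sigma^2H_n^\top R_n^{-1}H_n$.

**Assumption 2 (Detectability up to $k$ directions).** There is $\theta\in(0,1)$ such that, for all $n$ and $z$, at most $k$ eigenvalues of $\Xi_n(z)$ exceed $\theta^2$.

This is a uniform detectability condition in the spirit of [18], with $k$ exceptional directions. These may vary with time and state. Enlarging $L$ makes the condition weaker.

**Assumption 3 (Concentration of the exact filter).** There are points $c_n(1),\dots,c_n(\Lambda)$, measurable with respect to $Z_{0:n}$, such that

$$
\mathbb P\Big(X_n\in\bigcup_{i\le\Lambda}\mathcal B(c_n(i))\ \text{ for all }n\le N\Big)\ge1-\eta .
$$

Moreover, $\xi$ takes values in the intersection of a fixed $k$-dimensional affine subspace with a fixed union of $\Lambda$ balls of radius $r$.

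This quantifies the working hypothesis of [1]; see Corollary 4.3. The algorithm does not use the points $c_n(i)$.

Throughout, $C$ and $c$ are positive constants that depend only on $(L,p,\theta)$ and may change from line to line. For an accuracy $\varepsilon\in(0,\frac12]$ we impose the *small-noise condition*

$$
C_*\,\sigma\Big(w+\sqrt{\log(N/\varepsilon)}\Big)\ \le\ r\ \le\ \frac1{C_*\kappa}, \tag{3}
$$

where $C_*=C_*(L,p,\theta)$ is sufficiently large.

Dividing the state by $\sigma$ replaces $(\sigma,\kappa,r,H_n)$ by $(1,\kappa\sigma,r/\sigma,\sigma H_n)$ and preserves all hypotheses. The lemmas and propositions below are therefore stated for $\sigma=1$, under Assumptions 1–3 and (3).

## 3 A low-rank particle filter with log-concave complement

### 3.1 The numerical algorithm

Let the rows of $U_n(z)\in\mathbb R^{k\times d}$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $\Xi_n(z)$, chosen measurably.

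A particle is a history $\mathcal H_n=(z_0,y_0,z_1,\dots,y_{n-1},z_n)$ of centres $z_j\in\mathbb R^d$ and reduced coordinates $y_j\in\mathbb R^k$. Together with the data, it determines a law $\nu_n^{\mathcal H}$ on paths $x_{0:n}$. Starting from $\nu_0^{\mathcal H}=\mathcal N(z_0,\sigma^2I)$, define probability measures and a weight $\lambda_n^{\mathcal H}>0$ by

$$
\begin{aligned}
\lambda_n^{\mathcal H}\,\mu_n^{\mathcal H}(dx_{0:n})&=g_n(x_n)\,\mathbf 1_{\mathcal B(z_n)}(x_n)\,\nu_n^{\mathcal H}(dx_{0:n}),\\
\mu_n^{\mathcal H,y_n}(dx_{0:n})&\propto e^{-|y_n-U_n(z_n)x_n|^2/2\sigma^2}\,\mu_n^{\mathcal H}(dx_{0:n}),\\
\nu_{n+1}^{\mathcal H}(dx_{0:n+1})&=\mu_n^{\mathcal H,y_n}(dx_{0:n})\,\mathcal N(F_n(x_n),\sigma^2I)(dx_{n+1}).
\end{aligned} \tag{4}
$$

A superscript $i$ will refer to the history of the $i$-th particle.

> **Algorithm 1 (Low-rank particle filter with log-concave complement).**
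>
> **Input:** ensemble size $M$, rank $k$, radius $r$, observations $Z_{0:N}$.
>
> **Output:** approximations $\pi_n^M$ for $0\le n\le N$.
>
> Draw $z_0^1,\dots,z_0^M$ as independent copies of $\xi$. For $n=0,\dots,N$:
>
> 1. *Analysis.* Compute the weights $\lambda_n^i$. Let $\pi_n^M$ be the law of $x_n$ under $\sum_i\lambda_n^i\mu_n^i/\sum_i\lambda_n^i$.
> 2. *Branching.* Independently for each $i$, choose a parent $j$ with probability proportional to $\lambda_n^j$. Draw $x\sim\mu_n^j$ and $\zeta\sim\mathcal N(0,I_k)$. Set $y=U_n(z_n^j)x_n+\sigma\zeta$.
> 3. *Prediction.* Set $\mathcal H_{n+1}^i=(\mathcal H_n^j,\,y,\,F_n(x_n))$ and discard $x$.

**Remark 3.1 (Differences with the complemented filter of [1]).** In [1], all particles share one subspace, and the complement is a Gaussian calibrated from a projection error. Here each particle has its own subspace, and the complement is determined by Bayes' rule. If $F_n$ is affine and the indicator is dropped, (4) is a Kalman recursion. Our theorems concern Algorithm 1, not the algorithms of [1].

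### 3.2 Log-concavity of the complement

Call $z_s,\dots,z_n$ a *pseudo-orbit* if $\|z_{j+1}-F_j(z_j)\|\le3Lr$ for $s\le j<n$. Given also $a\in\mathbb R^d$ and $y_s,\dots,y_n\in\mathbb R^k$, set

$$
\mathcal E(x)=\tfrac12|x_s-a|^2+\tfrac12\sum_{j=s}^{n-1}|x_{j+1}-F_j(x_j)|^2-\sum_{j=s}^n\log g_j(x_j)+\tfrac12\sum_{j=s}^n|y_j-U_j(z_j)x_j|^2 . \tag{5}
$$

The term containing $y_n$ may be omitted, here and in (6) below. The probability measure proportional to $e^{-\mathcal E}$ on $D=\prod_{j=s}^n\mathcal B(z_j)$ is called a *tube measure*.

The centres produced by Algorithm 1 form a pseudo-orbit. Hence $\mu_n^{\mathcal H}$ and $\mu_n^{\mathcal H,y_n}$ are tube measures, with $s=0$ and $a=z_0$.

**Lemma 3.2 (Convexity and decay of influence).** There are $\alpha,\tau\in(0,1)$, depending only on $(L,p,\theta)$, such that the following hold for every pseudo-orbit and all data.

(i) $\nabla^2\mathcal E\succeq\alpha I$ on $D$.

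(ii) Two tube measures that differ only in their parameters $(a,y)$ and $(\tilde a,\tilde y)$ have a coupling such that, almost surely,

$$
|x_n-\tilde x_n|\le\frac1\alpha\Big(\tau^{n-s}|a-\tilde a|+\sum_{j=s}^n\tau^{n-j}|y_j-\tilde y_j|\Big). \tag{6}
$$

*Proof.* See Appendix A. ∎

Under an $\alpha$-strongly log-concave law on a convex set, a 1-Lipschitz function has variance at most $1/\alpha$. It exceeds its mean by $\sqrt{2t/\alpha}$ with probability at most $e^{-t}$ [24]. Let $\Psi\in\mathbb R^m$ be a $C$-Lipschitz function of independent samples from tube measures and standard Gaussians. Then, for $t\geq 0$,

$$
\mathbb P\big(|\Psi-\mathbb E\Psi|>C(\sqrt m+\sqrt t)\big)\le e^{-t},\qquad
\mathbb P\big(\|\Psi-\mathbb E\Psi\|>C(w+\sqrt t)\big)\le e^{-t}. \tag{7}
$$

The second bound is for $m=d$. For the maximum norm it follows from a union bound over coordinates.

## 4 Convergence to the exact filter

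### 4.1 Accuracy and cost

**Theorem 4.1 (Number of particles).** Let Assumptions 1–3 and the small-noise condition (3) hold. If

$$
M\ \ge\ \Big(\frac N\varepsilon\Big)^{C}\Big(\frac{d\,r}{\sigma}\Big)^{C(k+\log\Lambda)},
$$

then

$$
\max_{0\le n\le N}\mathbb E\,\|\pi_n^M-\pi_n\|_{\mathrm{TV}}\le\varepsilon+2\eta .
$$

The expectation is over the algorithm and over data generated by (1). The constant $C$ depends only on $(L,p,\theta)$.

*Proof.* See Appendix B. ∎

The observation model enters only through Assumptions 2 and 3. Both remain true when independent sensors are added. Condition (3) allows $N/\varepsilon$ to be exponentially large in $(r/\sigma)^2$.

**Theorem 4.2 (Cost).** Under the hypotheses of Theorem 4.1, suppose that $\xi$ can be sampled. For each $n\le N$, one can generate a point whose conditional law given $Z_{0:n}$ is within expected total variation $2\varepsilon+2\eta$ of $\pi_n$. The number of arithmetic operations, symmetric eigendecompositions and evaluations of $F_j,DF_j$ is polynomial in $d,h,N,M,1/\varepsilon$ and the logarithms of the input magnitudes.

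*Proof.* See Appendix B. ∎

**Corollary 4.3 (Nearly low-rank filters).** Let Assumptions 1–2 and (3) hold with $r=1/(C_*\kappa)$, and let $\xi$ lie in a fixed $k$-disc of radius $\varrho$. Suppose that, with probability at least $1-\varepsilon$, every $X_n$ with $n\le N$ lies within $r/2$ of a $k$-disc of radius $\varrho$ determined by $Z_{0:n}$. Then the expected error is at most $3\varepsilon$ once

$$
M\ge(N/\varepsilon)^C\,\big(d/(\kappa\sigma)\big)^{Ck\log(2+\kappa\varrho)} .
$$

*Proof.* Such a disc has an $r/2$-net with at most $(1+4\varrho/r)^k$ points. Apply Theorem 4.1. ∎

### 4.2 Why the particles do not degenerate

We attach a *tagged particle* to the true signal. Set $z_0=\xi$ and $y_n=U_n(z_n)X_n+\zeta_n$, with independent standard Gaussians $\zeta_n$. Set $z_{n+1}=F_n(x_n')$, where $x'$ is a fresh draw from $\mu_n^{\mathcal H,y_n}$. Define

$$
\mathcal A_n=\{X_j\in\mathcal B(z_j)\ \forall j<n\},\qquad
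\mathcal C_n=\Big\{X_j\in\bigcup_i\mathcal B(c_j(i))\ \forall j<n\Big\}.
$$

Let $\delta=\varepsilon/(52N^2)$ and $\Theta_n=\prod_{j<n}\big(M^{-1}\sum_i\lambda_j^i\big)$. We write $\mathbf E$ for expectation over the algorithm with the data held fixed.

The first step is a version of the unbiasedness identity for particle filters [19].

**Lemma 4.4 (Tagged particle).** For every measurable $G\ge0$,

$$
\int\mathbf E\Big[\frac{\Theta_n}M\sum_i\int G(\mathcal H_n^i,x,Z_{<n})\,\nu_n^i(dx)\Big]dZ_{<n}
=\mathbb E\big[\mathbf 1_{\mathcal A_n}G(\mathcal H_n,X_{0:n},Z_{<n})\big]. \tag{8}
$$

Given $(\mathcal H_n,Z_{<n})$ and $\mathcal A_n$, the path $X_{0:n}$ has law $\nu_n^{\mathcal H}$. Moreover, $\mathbb P(\mathcal A_n\setminus\mathcal A_{n+1})\le\delta$.

*Proof.* See Appendix B. ∎

The second step concerns the exact filter alone. Let $\ell$ be the least positive integer with $4r\sqrt d\,\tau^{(\ell-1)/2}\le1$, so that $\ell\le C\log(dr)$. For $n\le N$, put $s=\max(n-\ell,0)$. Put $a=F_{s-1}(X_{s-1})$ if $s\ge1$, and $a=\xi$ if $s=0$. Let $f_n$ be the conditional density of $X_n$ given $(a,Z_{<n})$.

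**Proposition 4.5 (The distant past carries little information).** For some $K_1\le\delta^{-C}(dr)^{C(k+\log\Lambda)}$,

$$
\mathbb P\big(\mathcal C_n,\ f_n(X_n)>K_1\pi_n^-(X_n)\big)\le(N+3)\delta .
$$

*Proof.* See Appendix B. ∎

The third step shows that a typical particle overlaps the exact prediction by an inverse-polynomial amount. Let $\bar\nu_n^{\mathcal H}$ be the density of $x_n$ under $\nu_n^{\mathcal H}$.

**Proposition 4.6 (Overlap).** For some $K\le\delta^{-C}(dr)^{C(k+\log\Lambda)}$,

$$
\mathbb P\big(\mathcal A_n\cap\mathcal C_n,\ \bar\nu_n^{\mathcal H}(X_n)>K\pi_n^-(X_n)\big)\le(N+5)\delta .
$$

*Proof.* See Appendix B. ∎

One branching step therefore costs about $\sqrt{K/M}$ in total variation. After integration over the data, the unnormalized filtering recursion does not expand $L^1$ distances, so these errors only add up.

## 5 A lower bound on the cost

**Theorem 5.1 (Query complexity).** Let $\|\cdot\|$ be Euclidean, $2k\le d$, $\kappa r\le1$ and $4\sigma(\sqrt d+4)\le r$. There is a finite family of models, differing only in $F_0$, with the following properties.

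(i) Assumptions 1–3 hold with $N=p=\Lambda=1$, $L=2$, $\theta=\frac12$ and $\eta=\frac1{100}$.

(ii) Consider a randomized algorithm that accesses $F_0$ only through pointwise values of $F_0$ and its derivatives. Suppose that, for every model in the family, the conditional law of its output given the data is within expected total variation $\frac14$ of $\pi_1$. Then in the worst case it makes at least

$$
\frac12\Big(\frac{c\,\kappa r^2}{\sigma\sqrt k}\Big)^{k/3}-1
$$

queries, where $c>0$ is absolute.

*Proof.* See Appendix C. ∎

**Remark 5.2 (Comparison with the upper bound).** Take the Euclidean norm, $\Lambda=1$, $r=1/(C_*\kappa)$ and $k\le\sqrt d$, with $N$ and $\varepsilon$ fixed. By (3), $d\le(r/\sigma)^2$. The cost in Theorem 4.2 is then $(r/\sigma)^{O(k)}$, up to logarithms of the inputs. Theorem 5.1 gives at least $\frac12(cr/\sigma)^{k/6}-1$. At the largest admissible noise, $r/\sigma\asymp\sqrt d$, both bounds are $d^{\Theta(k)}$ for large $d$.

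## 6 Examples

### 6.1 Dissipative dynamics with arbitrary observations

Let Assumption 1 and (3) hold with $r=1/(C_*\kappa)$. Suppose that every $\Phi_n^p(z)$ has at most $k$ singular values above $\theta$. Suppose also that the range of each $F_n$ lies within $r/4$ of a $k$-disc of radius $\varrho$, and that $\xi$ lies in such a disc.

Since $\Xi_n\preceq(\Phi_n^p)^\top\Phi_n^p$, Assumption 2 holds for all $H_n,R_n$. By (3), $\max_{n\le N}\|\sigma W_n\|\le r/4$ with probability at least $1-\varepsilon$. Corollary 4.3 therefore gives one ensemble size that works for every linear Gaussian observation scheme. This includes schemes in which a long period without data is followed by dense, precise measurements.

### 6.2 Lattice dynamics with gaps in the sensor network

Take the maximum norm and a deterministic $\xi$. Suppose that:

- each component of $F_n$ depends on at most $m$ coordinates, and each coordinate enters at most $m$ components;
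- the components and their first two partial derivatives are continuous and bounded by $b$;
- at each time, all coordinates except at most $k$ are observed, with independent errors of standard deviation at most $\beta\sigma$.

The unobserved sites may change with time. The first two conditions hold for an Euler step of Lorenz '96 in which each coordinate is first passed through a smooth bounded saturation.

Assumption 1 holds with $\kappa=m^2b$ and any $L\ge\max(1,mb)$. On the span of the observed coordinates, $S_n\succeq(1+\beta^2)^{-1}I$. If $L^2\ge m^2b^2(1+\beta^2)$ and $p=1$, the form $\Xi_n$ is nonpositive on this span, which gives Assumption 2.

Take $r=1/(C_*\kappa)$, and suppose that $\sigma\sqrt{\log(2dN/\varepsilon)}$ is below a small constant depending on $(m,b,\beta)$. Then (3) holds. With probability at least $1-\varepsilon$, we have $X_0\in\mathcal B(\xi)$ and, for $1\le n\le N$, every observed coordinate is within $r$ of its measurement and every other coordinate is bounded by $b+r$. Thus Assumption 3 holds with $\Lambda\le(2+b/r)^k$.

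Consequently $(N/\varepsilon)^{C'}(d/\sigma)^{C'k}$ particles approximate the joint law of all $d$ coordinates with expected error $3\varepsilon$, where $C'=C'(m,b,\beta)$. The interactions need not be weak, and the noise per site may be of order $1/\sqrt{\log d}$.

## 7 Conclusion and Perspectives

For smooth time-discrete models with small additive noise, a nearly low-rank filtering distribution can be computed in polynomial time when only a fixed number $k$ of unstable directions escape observation. The degree of the polynomial is linear in $k$, and this is unavoidable. The construction uses two ideas from [1]: each particle carries a law for the complement, and the subspace depends on the observation operator.

The result is a complexity bound. Its constants are not optimized, and we report no experiments. The constants also deteriorate as the time step tends to zero, so the continuous-time limit is not covered. That limit, degenerate or multiplicative noise, and noise beyond (3) are not treated here.

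## Appendix A. Proofs concerning the log-concave complement

**Proof of Lemma 3.2.**

*The Hessian.* Fix $x\in D$ and write $J_j=DF_j(x_j)$ and $U_j=U_j(z_j)$. For $v=(v_s,\dots,v_n)$, put $\partial_sv=v_s$ and $\partial_{j+1}v=v_{j+1}-J_jv_j$. Then

$$
\langle u,\nabla^2\mathcal E\,v\rangle=\sum_j\langle\partial_ju,\partial_jv\rangle+\sum_j\langle u_j,(G_j-E_j)v_j\rangle .
$$

Here $G_n\succeq0$ and $E_n=0$. For $j<n$,

$$
G_j=H_j^\top R_j^{-1}H_j+U_j^\top U_j\succeq S_j+U_j^\top U_j,\qquad E_j=\langle x_{j+1}-F_j(x_j),D^2F_j(x_j)\rangle .
$$

On $D$ we have $\|x_{j+1}-F_j(x_j)\|\le5Lr$, so $|E_j|\le5L\kappa r$. Set

$$
\mathcal Q(v)=\sum_j|\partial_jv|^2+\sum_j\langle v_j,G_jv_j\rangle .
$$

*Coercivity.* Assumption 2 and $\Xi_j\preceq L^{2p}I$ give $\Xi_j(z_j)\preceq\theta^2I+L^{2p}U_j^\top U_j$. Writing $\Phi^i=\Phi_j^i(z_j)$, we obtain

$$
|\Phi^pv_j|\le\theta|v_j|+L^p|U_jv_j|+L\sum_{i<p}|S_{j+i}^{1/2}\Phi^iv_j|. \tag{9}
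$$

Let $j+p\le n$ and $i\le p$. The point $x_{j+i}$ is within $Cr$, in the norm $\|\cdot\|$, of the $i$-th iterate of $z_j$. By Assumption 1, $|J_{j+i-1}\cdots J_j-\Phi^i|\le C\kappa r$. Solving the recursion $v_{j+1}=J_jv_j+\partial_{j+1}v$ gives

$$
|v_{j+i}-\Phi^iv_j|\le C\kappa r|v_j|+C\sum_{l=1}^p|\partial_{j+l}v|.
$$

Insert this in (9) and use $S_{j+i}\preceq I$:

$$
|v_{j+p}|\le(\theta+C\kappa r)|v_j|+C\Big(|U_jv_j|+\sum_{i<p}|S_{j+i}^{1/2}v_{j+i}|+\sum_{l=1}^p|\partial_{j+l}v|\Big).
$$

The blocks with $j<s+p$ satisfy $|v_j|\le C\sum_{i=s}^j|\partial_iv|$. Taking $\ell^2$ norms in $j$ yields

$$
|v|\le(\theta+C\kappa r)|v|+C\mathcal Q(v)^{1/2}.
$$

For $C_*$ large, $C\kappa r\le(1-\theta)/2$. Hence $\mathcal Q(v)\ge3\alpha|v|^2$ for some $\alpha=\alpha(L,p,\theta)\in(0,1)$. Enlarging $C_*$ so that $5L\kappa r\le\alpha$ proves (i).

*Weighted coercivity.* We use exponential weights as in [21]. Choose $\tau\in(0,1)$ with $L(\tau+\tau^{-1}-2)\le\alpha$, and put $(Tv)_j=\tau^{n-j}v_j$. Expanding,

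$$
\langle\partial_{j+1}T^2v,\partial_{j+1}v\rangle=|\partial_{j+1}Tv|^2-(\tau+\tau^{-1}-2)\langle(Tv)_{j+1},J_j(Tv)_j\rangle .
$$

All other terms of the Hessian are block diagonal. Therefore

$$
\langle T^2v,\nabla^2\mathcal E\,v\rangle\ge\mathcal Q(Tv)-2\alpha|Tv|^2\ge\alpha|Tv|^2\quad\text{on }D. \tag{10}
$$

*The coupling.* We use a synchronous coupling, as in the $W_\infty$ estimates of [23]. In a convex body, an SDE with Lipschitz drift and normal reflection has a unique strong solution [22]. With drift $-\nabla\mathcal E$ and diffusion coefficient $\sqrt2$, the tube measure is invariant.

Run these diffusions for $\mathcal E$ and $\tilde{\mathcal E}$ with the same Brownian motion, each started in its invariant law. Their difference $v(t)$ is continuous and of bounded variation.

The normal cone of $D$ is the product of the normal cones of its factors. By convexity, each block of each reflection term therefore contributes nonpositively to $d|Tv|^2$.

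The vector $\nabla\mathcal E-\nabla\tilde{\mathcal E}$ is constant. Its image under $T$ has norm at most $\gamma$, where $\gamma$ is the bracket in (6). Integrating (10) along segments gives

$$
d|Tv|^2\le\big(-2\alpha|Tv|^2+2\gamma|Tv|\big)dt\le\big(-\alpha|Tv|^2+\gamma^2/\alpha\big)dt .
$$

Thus $|Tv(t)|^2\le\gamma^2/\alpha^2+e^{-\alpha t}\operatorname{diam}(D)^2$. Since $(Tv)_n=v_n$, any weak limit point of the joint laws as $t\to\infty$ is a coupling that satisfies (6). ∎

## Appendix B. Proofs concerning convergence and cost

By (3), with $C_*$ large, the second bound in (7) at $t=\log(1/\delta)$ has threshold at most $r$. In particular, $\mathbb P(\|W_j\|>r)\le\delta$.

**Proof of Lemma 4.4.** Identity (8) holds for $n=0$ by construction. We show that both sides evolve by the same linear operation.

Given a parent $\mathcal H$, the branching step draws $(x,y)$ from $\mu_n^{\mathcal H}(dx)\,\varphi(y-U_n(z_n)x_n)\,dy$. The conditional law of $x$ given $y$ is $\mu_n^{\mathcal H,y}$. Integrating against the offspring's measure $\nu_{n+1}$ amounts to drawing a second path from $\mu_n^{\mathcal H,y}$ and extending it by (1).

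Given $y$, the two paths are independent and identically distributed, so their roles can be exchanged. We may therefore draw the integration path from $\mu_n^{\mathcal H}$ first, generate $y$ from it, and generate $z_{n+1}$ from a fresh draw. This is the rule for the tagged particle.

The probability of choosing parent $j$, multiplied by $\Theta_{n+1}/\Theta_n$, is $\lambda_n^j/M$. By (4), $\lambda_n^j\mu_n^j=g_n\mathbf 1_{\mathcal B(z_n^j)}\nu_n^j$. Integration against $g_n\,dZ_n$ generates the observation, and the indicator restricts to $\mathcal A_{n+1}$. This proves (8) by induction.

The left side of (8) is unchanged if $G$ is replaced by its $\nu_n^{\mathcal H}$-average. This identifies the conditional law of $X_{0:n}$.

For $n\ge1$, condition on $(\mathcal H_{n-1},y_{n-1},Z_{<n})$ and $\mathcal A_n$. By Bayes' rule, $X_{0:n-1}$ and the path $x'$ that generates $z_n$ are independent samples of the same tube measure. Hence

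$$
X_n-z_n=F_{n-1}(X_{n-1})-F_{n-1}(x'_{n-1})+W_n
$$

is centred, and (7) shows that its norm exceeds $r$ with probability at most $\delta$. For $n=0$, use $X_0-z_0=W_0$. ∎

**Proof of Proposition 4.5.**

*Step 1: localization.* Suppose $n\ge1$. For an index sequence $\iota\in\{1,\dots,\Lambda\}^{n-s}$, write $c_j=c_j(\iota_j)$ for $s\le j<n$. Let $\mathcal D_j^\iota$ be the event that

- $\|a-c_s\|\le2r$;
- $c_s,\dots,c_j$ is a pseudo-orbit;
- $X_i\in\mathcal B(c_i)$ for $s\le i\le j$.

If $\mathcal C_n$ holds and $\|W_j\|\le r$ for $s\le j<n$, then $\mathcal D_{n-1}^\iota$ holds for some $\iota$, by the triangle inequality.

For this proof only, introduce $y_j'=U_j(c_j)X_j+\zeta_j'$ with new standard Gaussians $\zeta_j'$. Given $(a,y'_{s:j-1},Z_{0:j})$ and $\mathcal D_j^\iota$, the law of $X_{s:j}$ is a tube measure around $c_{s:j}$, with the last $y$-term omitted. Let $m_j(a,y'_{s:j-1})$ be the mean of $U_j(c_j)x_j$ under this measure.

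Put $t=\log(\ell\Lambda^\ell/\delta)$ and $b=C(\sqrt k+\sqrt t)$. By (7),

$$
\mathbb P(\mathcal D_j^\iota,\ |y_j'-m_j|>b)\le e^{-t}.
$$

Let $\mathcal Y^\iota$ be the set of $(a,y')$ such that $\|a-c_s\|\le2r$ and $|y_j'-m_j|\le b$ for $s\le j<n$. If $s=0$, we also require $a$ to lie in the set that contains $\xi$ in Assumption 3. Define

$$
\mathcal G^\iota=\mathcal D_{n-1}^\iota\cap\{(a,y')\in\mathcal Y^\iota\}.
$$

A union bound gives

$$
\mathbb P\Big(\mathcal C_n\setminus\bigcup_\iota\mathcal G^\iota\Big)\le(N+1)\delta. \tag{11}
$$

*Step 2: covering at decreasing scales.* From now on fix $Z_{<n}$. For each $\iota$ that gives a pseudo-orbit, we partition $\mathcal Y^\iota$ into classes.

If $s\ge1$, start with one class and put $\Delta=4r\sqrt d$. If $s=0$, put $\Delta=1$ and split according to $a$ into at most $\Lambda(Cr\sqrt d)^k$ classes, using Assumption 3. In both cases, $|a-\tilde a|\le\Delta$ within a class. Define

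$$
\rho_j=\Delta\tau^{(j-s)/2}+b .
$$

For $i\le j$ we have $\tau^{j-i}\rho_i\le\tau^{(j-i)/2}\rho_j$, and hence

$$
\tau^{j-s}\Delta+\sum_{i=s}^j\tau^{j-i}\rho_i\le C\rho_j. \tag{12}
$$

Suppose that within each class $|y_i'-\tilde y_i'|\le\rho_i$ for all $s\le i<j$. By (6) and (12), $m_j$ varies by at most $C\rho_j$ within a class. Since $|y_j'-m_j|\le b\le\rho_j$, the values of $y_j'$ form a subset of $\mathbb R^k$ of diameter at most $C\rho_j$. Split this set into at most $C^k$ sets of diameter at most $\rho_j$, and refine the class accordingly.

After doing this for $j=s,\dots,n-1$, the total number of classes over all $\iota$ is at most

$$
K_0=\Lambda^{\ell+1}(Cr\sqrt d)^kC^{k\ell}.
$$

The choices of $\ell$ and $\Delta$ give $\rho_{n-1}\le1+b$.

*Step 3: comparison within a class.* Given $(a,y',Z_{<n})$ and $\mathcal D_{n-1}^\iota$, the state $X_n$ is distributed as $F_{n-1}(x_{n-1})+W_n$, with $x$ drawn from a tube measure. Call its density $\psi_{a,y'}$.

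For two members of a class, (6) and (12) give a coupling with $|F_{n-1}(x_{n-1})-F_{n-1}(\tilde x_{n-1})|\le C(1+b)$. We have

$$
\int\frac{\varphi(x-u)^2}{\varphi(x-\tilde u)}\,dx=e^{|u-\tilde u|^2},
$$

and the map $(\psi,\tilde\psi)\mapsto\psi^2/\tilde\psi$ is jointly convex. Therefore

$$
\int\psi_{a,y'}^2/\psi_{\tilde a,\tilde y'}\le K':=e^{C(k+t)}. \tag{13}
$$

If $n=0$, there is only the empty index sequence, and we take $\mathcal G^\iota$ to be the whole space. The initial splitting of $a=\xi$ gives (13) directly, with $\psi_a=\varphi(\cdot-a)$.

*Step 4: conclusion.* Choose one representative in every class. Let $q$ be the sum of their densities divided by $K_0$, so that $\int q\le1$. Put

$$
K_2=K'K_0\Lambda^{2\ell}/\delta^2,\qquad \Gamma=\{x:f_n(x)>K_2q(x)\}.
$$

The set $\Gamma$ depends only on $(a,Z_{<n})$, and $\int_\Gamma q\le1/K_2$. Each representative therefore gives $\Gamma$ mass at most $K_0/K_2$. By (13) and Cauchy–Schwarz, every $(a,y')\in\mathcal Y^\iota$ satisfies

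$$
\int_\Gamma\psi_{a,y'}\le(K'K_0/K_2)^{1/2}=\delta\Lambda^{-\ell}.
$$

Summing over $\iota$ gives $\mathbb P(\bigcup_\iota\mathcal G^\iota,\ X_n\in\Gamma\mid Z_{<n})\le\delta$. Markov's inequality gives $\mathbb P(q(X_n)>\pi_n^-(X_n)/\delta\mid Z_{<n})\le\delta$. With $K_1=K_2/\delta$, we obtain

$$
\mathbb P\Big(\bigcup_\iota\mathcal G^\iota,\ f_n(X_n)>K_1\pi_n^-(X_n)\ \Big|\ Z_{<n}\Big)\le2\delta .
$$

This event does not involve $q$, so the representatives need not be measurable in the data. Integrate over the data and add (11). The bound on $K_1$ follows from $\ell\le C\log(dr)$ and $k\ge1$. ∎

**Proof of Proposition 4.6.** Let $\bar y_j=U_j(z_j)\int x\,\bar\nu_j^{\mathcal H}(x)\,dx$, which is a function of $(\mathcal H_j,Z_{<j})$. Set

$$
\Sigma=\sum_{j=s}^{n-1}|y_j-\bar y_j|^2 .
$$

By Lemma 4.4 and (7), for $c$ small enough,

$$
\mathbb E\big[e^{c|y_j-\bar y_j|^2}\,\big|\,\mathcal H_j,Z_{<j},\mathcal A_j\big]\le e^{2k}.
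$$

Since $\mathcal A_{j+1}\subset\mathcal A_j$, iteration gives $\mathbb E[\mathbf 1_{\mathcal A_n}e^{c\Sigma}]\le e^{2k\ell}$. Hence

$$
\mathbb P(\mathcal A_n,\ \Sigma>\Sigma_*)\le\delta,\qquad \Sigma_*=C\big(k\ell+\log(1/\delta)\big).
$$

Define a law $\mathbb Q$ by the same construction as $\mathbb P$, except that $y_j=\bar y_j+\zeta_j$ for $s\le j<n$. For the joint laws of signal, data and history,

$$
\frac{d\mathbb P}{d\mathbb Q}=\prod_{j=s}^{n-1}\frac{\varphi(y_j-U_j(z_j)X_j)}{\varphi(y_j-\bar y_j)}\le e^{\Sigma/2}.
$$

Under $\mathbb Q$, the signal and the data keep their law. The history $\mathcal H_n$ is generated from $(\xi,X_{<s},Z_{<n})$ and independent randomness. By the Markov property, the conditional density of $X_n$ given $(\xi,X_{<s},Z_{<n},\mathcal H_n)$ is therefore $f_n$. It follows that

$$
\mathbb E_{\mathbb Q}\big[\bar\nu_n^{\mathcal H}(X_n)/f_n(X_n)\big]=1 .
$$

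Put $K_3=e^{\Sigma_*/2}/\delta$. Markov's inequality and the change of measure give

$$
\mathbb P\big(\mathcal A_n,\ \bar\nu_n^{\mathcal H}(X_n)>K_3f_n(X_n)\big)\le\delta+e^{\Sigma_*/2}/K_3=2\delta .
$$

Combine this with Proposition 4.5 and take $K=K_1K_3$. ∎

**Proof of Theorem 4.1.** Let $u_n^i\le\bar\nu_n^i$ be the sub-probability density of $x_n$ under $\nu_n^i$, restricted to the paths that satisfy $\mathcal C_n$. Let $\gamma_n$ be the joint density of $(Z_{<n},X_n)$ restricted to $\mathcal C_n$. Define

$$
\gamma_n^M=\frac{\Theta_n}M\sum_iu_n^i,\qquad e_n=\int\mathbf E\,\|\gamma_n^M-\gamma_n\|_{L^1}\,dZ_{<n}.
$$

*Propagation.* We have $\gamma_{n+1}=\mathcal T_n\gamma_n$, where

$$
\mathcal T_nu(x')=\int u(x)\,g_n(x)\,\mathbf 1_{\bigcup_i\mathcal B(c_n(i))}(x)\,\varphi(x'-F_n(x))\,dx .
$$

Since $\int g_n\,dZ_n=1$, every signed $u$ satisfies $\int\|\mathcal T_nu\|_{L^1}\,dZ_n\le\|u\|_{L^1}$.

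By the proof of Lemma 4.4, the conditional mean of $\gamma_{n+1}^M$ given generation $n$ is $\mathcal T_n\gamma_n^M$, minus the contribution of $x_n\notin\mathcal B(z_n^i)$. By (8), the integrated expected mass of this contribution is at most $\mathbb P(\mathcal A_n\setminus\mathcal A_{n+1})\le\delta$.

*Branching error.* Given the data and the earlier generations, $\Theta_n$ is fixed and the $u_n^i$ are independent and identically distributed. Split each $u_n^i(x)$ according to whether $\bar\nu_n^i(x)\le K\pi_n^-(x)$.

The first part is bounded by $K\pi_n^-(x)$. Its average over $i$ has standard deviation at most $(K\pi_n^-(x)\bar u(x)/M)^{1/2}$, where $\bar u$ is the conditional mean of $u_n^i$. By Cauchy–Schwarz, this integrates in $x$ to at most $\sqrt{K/M}$. Also, $\int\mathbf E\,\Theta_n\,dZ_{<n}\le1$ by (8).

The second part contributes at most twice its integrated expected mass. By (8) and Proposition 4.6, this contribution is at most $2(N+5)\delta$.

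With $e_{-1}=0$, we conclude that

$$
e_n\le e_{n-1}+\delta\,\mathbf 1_{n\ge1}+\sqrt{K/M}+2(N+5)\delta .
$$

If $M\ge16N^2K/\varepsilon^2$, then for every $n\le N$,

$$
e_n+\delta\le(N+1)\big(\sqrt{K/M}+(2N+11)\delta\big)\le\varepsilon .
$$

*Normalization.* Let $P_n$ be the joint density of $(Z_{0:n},X_n)$, and put

$$
P_n^M=\frac{\Theta_n}M\sum_ig_n\,\mathbf 1_{\mathcal B(z_n^i)}\,\bar\nu_n^i .
$$

Normalizing these in $x$ gives $\pi_n$ and $\pi_n^M$.

By (8), dropping the indicators in $P_n^M$ changes it by integrated expected mass at most $\delta$. Restricting to $\mathcal C_n$ then changes each of the two measures by at most $\eta$. What remains is $g_n\gamma_n^M$ and $g_n\gamma_n$. Hence

$$
\int\mathbf E\,\|P_n^M-P_n\|_{L^1}\,dZ_{0:n}\le e_n+\delta+2\eta\le\varepsilon+2\eta .
$$

Finally,

$$
\|\pi_n^M-\pi_n\|_{\mathrm{TV}}\le\frac{\|P_n^M-P_n\|_{L^1}}{\|P_n\|_{L^1}},
$$

and the denominator is the density of $Z_{0:n}$. This proves the error bound. Substituting the bound on $K$ and undoing the scaling gives the stated ensemble size. ∎

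**Proof of Theorem 4.2.** We use the following consequence of [20]. Let a convex body in $\mathbb R^m$ be given by a membership oracle, with known concentric inner and outer balls whose radii have ratio at most $\beta$. Let $\mathcal E$ be a convex function on it, given by an evaluation oracle, with oscillation at most $\beta$. Then one can sample from the law proportional to $e^{-\mathcal E}$ within total variation $\varepsilon'$. One can also compute $\int e^{-\mathcal E}$ to relative error $\varepsilon'$ with probability at least $1-\varepsilon'$. The cost is polynomial in $m$, $1/\varepsilon'$ and $\log\beta$.

By (4), each weight is, up to a common factor, a ratio of integrals of $e^{-\mathcal E}$ over tubes. Each branching step samples a tube measure. Lemma 3.2 shows that the energies are convex, and $m\le d(N+1)$.

The ratio of the radii is at most $\sqrt{d(N+1)}$. The centres grow at most geometrically in $n$. By (5), the logarithm of the oscillation is thus polynomial in $N$, $\log d$ and the logarithms of the magnitudes of $H_j$, $R_j^{-1}$, $Z_j$, $F_j(0)$, $r$, $\sigma^{\pm1}$ and the draws of $\xi$ and $\zeta$.

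Take $\varepsilon'=\varepsilon/(CMN)$. Run Algorithm 1 with these subroutines, and output $x_n$ from one further branching draw. There are $O(MN)$ integrals, parent choices and samples. As long as the implemented and exact runs agree, each of these operations causes a discrepancy with probability $O(\varepsilon')$, under a suitable coupling.

The outputs therefore agree with probability at least $1-\varepsilon$. The exact output has conditional law $\mathbf E\,\pi_n^M$, so Theorem 4.1 and convexity of total variation conclude the proof. ∎

## Appendix C. Proof concerning the lower bound

**Proof of Theorem 5.1.** We reduce from inverting a random permutation.

Fix a smooth radial function $\chi:\mathbb R^k\to[0,1]$, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge2$. Its gradient and Hessian can be bounded by an absolute constant $c_0\ge1$. Put

$$
\rho=\sigma(\sqrt k+4),\qquad b=(2c_0\rho r/\kappa)^{1/3},\qquad \beta=\kappa b^2/(c_0r).
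$$

Then $\beta b=2\rho$. Since $\rho\le5\sigma\sqrt k$, it suffices to prove the bound $\frac12(r/16b)^k-1$. This is negative if $b>r$, so assume $b\le r$. Then $\beta\le1$ and $2\rho\le b$.

*The family.* Let $\mathcal U$ be a maximal $4b$-separated subset of the centred ball of radius $r/4$ in $\mathbb R^k$. By comparing volumes, $|\mathcal U|\ge(r/16b)^k$.

Write $x=(u,v,x')\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{d-2k}$. Let $\xi=(u_*,0,0)$, with $u_*$ uniform on $\mathcal U$. For a permutation $\omega$ of $\mathcal U$, define

$$
F_0(x)=\Big(u,\ \beta\sum_{g\in\mathcal U}\chi\Big(\frac{u-g}b\Big)\,\omega(g),\ 0\Big),
$$

and let $F_n=0$ for $n\ge1$. Take $H_0=0$. At time $1$, observe $v$ with noise covariance $\sigma^2I$.

The supports of the bumps have disjoint interiors. Hence $|DF_0|\le2$, and $D^2F_0$ has bilinear norm at most $\kappa$. The matrix $DF_0$ has rank $k$, which gives Assumption 2.

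With probability at least $1-2e^{-8}$, both $|\sigma W_0|$ and $|\sigma W_1|$ are at most $r/4$. On this event, $|X_0|\le r$ and $|X_1|\le r$. This proves (i).

*The reduction.* Let $[u]$ be the point of $\mathcal U$ nearest to $u$. Consider four $k$-dimensional noises: those in $u$ at times $0$ and $1$, that in $v$ at time $1$, and the observation noise. With probability at least $1-4e^{-8}>0.99$, all four have norm at most $\rho$. In that case $[u(X_1)]=u_*$ and $[Z_1/\beta]=\omega(u_*)$.

An output $\hat X$ as in (ii) therefore satisfies

$$
\omega\big([u(\hat X)]\big)=[Z_1/\beta]
$$

with probability at least $0.74$.

Replace $Z_1$ by $\beta g+\sqrt2\,\sigma\zeta$, with $g$ uniform on $\mathcal U$ and $\zeta$ standard Gaussian. This changes the law of the data by at most $e^{-8}$ in total variation, and the new law does not depend on $\omega$.

Now take $\omega$ uniformly at random. With probability at least $\frac12$, the algorithm finds the preimage of a target that is independent of $\omega$. Each query reveals at most one value of $\omega$, so $Q$ queries succeed with probability at most $(Q+1)/|\mathcal U|$. Hence $Q\ge|\mathcal U|/2-1$. ∎
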